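\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\SL}{\mathsf{SL}}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\rk}{\mathrm{R}}
\newcommand{\brk}{\underline{\mathrm{R}}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\depth}{depth}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Shorter determinant formulas from simplex orbits and recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that for all sufficiently large $n$, over every field, the $n \times n$ determinant is a sum of at most $n^{0.82n}$ products of linear forms, with one form for each row. In characteristic zero, all earlier upper bounds that we know of on its tensor rank and Waring rank were $n^{(1-o(1))n}$, with the same exponent as Leibniz's $n!$ terms. Like Strassen's algorithm, the construction has a base case and a recursion. The base case is a formula of Houston, Goucher, and Johnston, which we derive from the simplex frame that Grochow and Moore used for matrix multiplication. The recursion is new: in characteristic zero, it turns any formula with fewer than $k!$ terms for a single size $k$ into an exponent below $1$. Over $\C$ it also shows that the determinant has a well-defined exponent, analogous to $\omega$, which is the same for tensor rank, border rank, Waring rank, and homogeneous depth-three circuits. We do not determine whether this exponent is positive.
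\end{abstract}

\section{Introduction}

Matrix multiplication and the determinant are the two best-known tensors that are characterized by their symmetries, and for both of them it is natural to ask how much shorter than the definition a formula can be. For the determinant, the question is how many products of $n$ linear forms we need to add up. Leibniz's formula uses $n!$ of them. The permanent, although believed to be much harder to compute, needs at most $2^{n-1}$~\cite{glynn}. For the determinant in characteristic zero, the best upper bound we know of is the Bell number $B_n$~\cite{HGJ}, which is still $n^{(1-o(1))n}$, and the lower bounds we know of are only exponential~\cite{NW,HJK}.

Grochow and Moore~\cite{GM16,GM17} proposed to look for short decompositions among sums of group orbits. From the corners of a simplex they built a decomposition of $n \times n$ matrix multiplication with $n^3-n+1$ terms, which for $n=2$ is Strassen's algorithm~\cite{strassen}, and they asked whether constructions with several orbits could improve the known bounds. For matrix multiplication, the recent progress to $\omega \le 9/4$ has come from other methods~\cite{openai,li}. Here we show that a sum of simplex orbits does lead to a new exponent for the determinant.

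The saving in $n^3-n+1$ is of lower order. It affects the exponent because matrix multiplication is recursive, so that a fixed saving is collected again at each of $\log n$ scales. Lower-order savings are known for the determinant too~\cite{derksen,JK,JT,HGJ}, but we know of no earlier recursion that compounds them. Derksen~\cite{derksen} used Laplace expansion to insert a short formula for small minors into a large determinant. This collects the saving at one scale, and gives $c^n n!$ terms for a constant $c<1$. We show how to collect it at every scale. Write $\rk(\Det_n)$ for the tensor rank of the $n \times n$ determinant.

\begin{theorem}
\label{thm:main}
Let $\tau_0 = \log_2 (30/17) = 0.8194\ldots$\,. Over every field, and for every $n \ge 1$,
\[
\rk(\Det_n) \le 2^{29n} \, n^{\tau_0 n} \, .
\]
In particular, $\rk(\Det_n) \le n^{0.82 n}$ for all sufficiently large $n$.
\end{theorem}

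The interesting case is characteristic zero, since an exponential bound is already known in each fixed positive characteristic~\cite{HGJ}. The recursion accepts any base case, and as with matrix multiplication, large base cases come arbitrarily close to the truth. Write $\brk$ for border rank.

\begin{theorem}
\label{thm:exponent}
Over $\C$, the following limits exist and the three quantities are equal:
\[
\tau
= \lim_{n \to \infty} \frac{\log \rk(\Det_n)}{n \log n}
= \lim_{n \to \infty} \frac{\log \brk(\Det_n)}{n \log n}
= \inf_{k \ge 2} \frac{\log \big( 8^k \, \brk(\Det_k) \big)}{k \log k} \, .
\]
\end{theorem}

Thus $0 \le \tau < 0.82$. In the last section we show that, over $\C$, the same number governs the Waring rank and the homogeneous depth-three circuit size of the determinant and of the Pfaffian.

The idea of the recursion is easy to describe. Cut the rows into bands, take $k$ columns, and expand according to the band that each of these columns is matched into. The $k!$ ways of sending them into $k$ given bands form a copy of $\Det_k$. If we replace this copy by a shorter formula, each resulting term is again a determinant, now with sparser columns, and we can repeat. Section~\ref{sec:three} does this for $k=3$, which already gives an exponent below $0.99$. Our bounds are asymptotic: we make no claim about small $n$, and we prove no new lower bounds.

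\section{Background}
\label{sec:background}

For tensors and algebraic complexity in general, see~\cite{BCS}. Let $\F$ be a field, and let $e_1,\ldots,e_n$ be the standard basis of $\F^n$. The determinant tensor is
\[
\Det_n = \sum_{\pi \in S_n} \sgn(\pi) \, e_{\pi(1)} \otimes \cdots \otimes e_{\pi(n)} \in (\F^n)^{\otimes n} \, .
\]
Pairing it with $x_1 \otimes \cdots \otimes x_n$ gives the determinant of the matrix whose rows are the $x_i$. Over $\C$ it spans the space of $\SL_n$-invariants in $(\C^n)^{\otimes n}$.

The \emph{tensor rank} $\rk(T)$ is the least number of separable tensors $a_1 \otimes \cdots \otimes a_n$ that sum to $T$. So $\rk(\Det_n)$ is the least number of terms in a formula for the determinant in which each term is a product of one linear form in each row. If the linear forms may involve all $n^2$ entries, the least number of terms is the \emph{Chow rank}. Up to a polynomial factor, this is the size of the smallest homogeneous depth-three circuit. If each term must be the $n$th power of a linear form, we get the \emph{Waring rank}. Over $\C$, each of these ranks has a \emph{border} version, in which we allow limits of sums of $r$ terms.

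The table summarizes the upper bounds on $\rk(\Det_n)$ in characteristic zero. The last column is the number $t$ for which the bound is $n^{(t+o(1))n}$.
\begin{center}
\begin{tabular}{l|l|l}
Source & Number of terms & Exponent \\ \hline
Leibniz & $n!$ & $1$ \\
Derksen~\cite{derksen} & $(5/6)^{\lfloor n/3 \rfloor} \, n!$ & $1$ \\
Ju and Kim~\cite{JK} & $2^{-\lfloor (n-2)/2 \rfloor} \, n!$ & $1$ \\
Houston, Goucher, and Johnston~\cite{HGJ} & $B_n = n^n / (\ln n)^{(1+o(1))n}$ & $1$ \\
Theorem~\ref{thm:main} & $2^{29n} \, n^{\tau_0 n}$ & $0.8194\ldots$
\end{tabular}
\end{center}
For the Waring rank, Johns and Teitler~\cite{JT} gave a highly symmetric decomposition with $n \cdot n!$ terms, and~\cite{HGJ} gives $2^{n-1} B_n$. In the other direction, flattening gives $\rk(\Det_n) \ge \binom{n}{\lfloor n/2 \rfloor}$, and Koszul flattenings do somewhat better~\cite{HJK}. Homogeneity matters here. If products of very high degree are allowed, the determinant has depth-three circuits of size $2^{O(\sqrt{n} \log n)}$ in characteristic zero~\cite{GKKS}.

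We will need determinants whose entries are linear forms. Let $\cV = V_1 \oplus \cdots \oplus V_n$, where each $V_i$ is a copy of $\F^n$, thought of as the linear forms in the $i$th row. We call an element $c = (c^1,\ldots,c^n)$ of $\cV$ a \emph{column}. Define a linear map $\Delta \colon \bigwedge^n \cV \to V_1 \otimes \cdots \otimes V_n$ by
\begin{equation}
\label{eq:delta}
\Delta(c_1 \wedge \cdots \wedge c_n) = \sum_{\pi \in S_n} \sgn(\pi) \, c_{\pi(1)}^1 \otimes \cdots \otimes c_{\pi(n)}^n \, .
\end{equation}
This is well defined because the right-hand side is multilinear and alternating in the columns. The columns $c_j = (e_j,\ldots,e_j)$ give $\Det_n$. Any other columns give the image of $\Det_n$ under the maps $e_j \mapsto c_j^i$ on the $n$ factors, so the rank of~\eqref{eq:delta} is always at most $\rk(\Det_n)$.

\section{Using the simplex to rederive the Bell number formula}
\label{sec:simplex}

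We start with the base case. The formula in this section is that of~\cite{HGJ}, in different notation. We include a short proof, both to be self-contained and to show that it comes from the same frame as the construction of~\cite{GM16}.

Consider the $k+1$ vectors
\[
w_0 = e_1 + \cdots + e_k \, , \quad w_1 = -e_1 \, , \quad \ldots \, , \quad w_k = -e_k
\]
in $\F^k$. They sum to zero and any $k$ of them form a basis, so over the reals they are the corners of a simplex centered at the origin. If $P$ is a partition of the set $\{0,\ldots,k\}$, write $|P|$ for its number of blocks, and $P(i)$ for the block containing $i$.

\begin{proposition}[\cite{HGJ}]
\label{prop:bell}
Over every field,
\begin{equation}
\label{eq:simplex}
\Det_k = \sum_P (-1)^{|P|-1} \, (|P|-1)! \; \bigotimes_{i=1}^k \Bigg( \sum_{j \in P(i) \setminus \{i\}} w_j \Bigg) \, ,
\end{equation}
where $P$ ranges over the partitions of $\{0,\ldots,k\}$. Consequently $\rk(\Det_k) \le B_k$, and in characteristic $p > 0$ we also have $\rk(\Det_k) \le p^k$.
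\end{proposition}

\begin{proof}
In the $i$th factor, use the basis $\{ w_j : j \ne i \}$. Setting $e_0 = 0$, its dual basis is $\{ e_i - e_j : j \ne i\}$. We get a basis of $(\F^k)^{\otimes k}$ consisting of the tensors $w_{g(1)} \otimes \cdots \otimes w_{g(k)}$, where $g \colon \{1,\ldots,k\} \to \{0,\ldots,k\}$ has no fixed point. We compare the coefficients of the two sides in this basis. Let $m$ be the number of connected components of the graph on $\{0,\ldots,k\}$ with edges $\{i,g(i)\}$.

On the left, the coefficient is the determinant of the matrix with rows $e_i - e_{g(i)}$. If $m=1$, iterating $g$ leads from every vertex to $0$. Ordering the vertices by their distance from $0$ makes the matrix unitriangular, so its determinant is $1$. If $m>1$, then $g$ has a cycle, the rows along this cycle sum to zero, and the determinant is $0$.

On the right, $P$ contributes if and only if each of its blocks is a union of components. The coefficient is therefore $\sum_b S(m,b) (-1)^{b-1} (b-1)!$, where $S(m,b)$ is the Stirling number of the second kind. This is the coefficient of $x^m/m!$ in $\ln(1+(e^x-1)) = x$, so it is also $1$ if $m=1$ and $0$ otherwise. This proves~\eqref{eq:simplex}.

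A term vanishes if some $i \ge 1$ is alone in its block. The remaining $P$ are in bijection with the $B_k$ partitions of $\{1,\ldots,k\}$: given such a partition, merge all of its singletons with $0$. In characteristic $p$, the terms with more than $p$ blocks vanish as well, and at most $p^k$ partitions of $\{0,\ldots,k\}$ have $p$ or fewer blocks.
\end{proof}

The group $S_k$, permuting the corners $w_1,\ldots,w_k$ and the tensor factors simultaneously, permutes the terms of~\eqref{eq:simplex}. For $k=3$ there are two fixed terms and one orbit of size three:
\begin{equation}
\label{eq:five}
\begin{split}
\Det_3 = {} & e_1 \otimes e_2 \otimes e_3 + (e_2+e_3) \otimes (e_1+e_3) \otimes (e_1+e_2) \\
& - w_0 \otimes e_3 \otimes e_2 - e_3 \otimes w_0 \otimes e_1 - e_2 \otimes e_1 \otimes w_0 \, .
\end{split}
\end{equation}
The first five-term formula was found by Derksen~\cite{derksen}.

\section{Constructions for larger $n$}
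\label{sec:recursion}

Fix a decomposition
\begin{equation}
\label{eq:base}
\Det_k = \sum_{t=1}^r a_{t,1} \otimes \cdots \otimes a_{t,k} \, , \qquad a_{t,\ell} \in \F^k \, .
\end{equation}
Given columns $c_1,\ldots,c_k \in \cV$ and a vector $a \in \F^k$, write $c(a) = \sum_j a_j c_j$. The following lemma lets us use~\eqref{eq:base} inside a determinant of any size. It is a concrete form of the classical map $\mathrm{Sym}^k U \otimes \bigwedge^k W \to \bigwedge^k (U \otimes W)$.

\begin{lemma}
\label{lem:exchange}
For any linear maps $y_1,\ldots,y_k \colon \cV \to \cV$ and any columns $c_1,\ldots,c_k$,
\begin{equation}
\label{eq:exchange}
\sum_{\pi \in S_k} y_{\pi(1)} c_1 \wedge \cdots \wedge y_{\pi(k)} c_k
= \sum_{t=1}^r y_1 c(a_{t,1}) \wedge \cdots \wedge y_k c(a_{t,k}) \, .
\end{equation}
\end{lemma}

\begin{proof}
In each term on the left, reorder the factors so that $y_\ell$ is in position $\ell$. After replacing $\pi$ by its inverse, the sum becomes
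\[
\sum_{\pi \in S_k} \sgn(\pi) \, y_1 c_{\pi(1)} \wedge \cdots \wedge y_k c_{\pi(k)} \, .
\]
This is the image of $\Det_k$ under the linear map that sends $u_1 \otimes \cdots \otimes u_k$ to $y_1 c(u_1) \wedge \cdots \wedge y_k c(u_k)$. Now apply the same map to the right-hand side of~\eqref{eq:base}.
\end{proof}

The maps we use will all be projections onto sets of rows, which set the other entries of a column to zero.

\subsection{$k=3$: twenty-six terms in place of twenty-seven}
\label{sec:three}

Suppose that $n \ge 3$ is a power of $3$. Cut the rows into three equal bands, with projections $y_1, y_2, y_3$. Since $y_1+y_2+y_3$ is the identity, any three columns satisfy
\[
c_1 \wedge c_2 \wedge c_3 = \sum_{\alpha,\beta,\gamma \in \{1,2,3\}} y_\alpha c_1 \wedge y_\beta c_2 \wedge y_\gamma c_3 \, .
\]
In six of these $27$ terms the indices $\alpha, \beta, \gamma$ are distinct. By Lemma~\ref{lem:exchange} and~\eqref{eq:five}, we can replace those six by five. So $c_1 \wedge c_2 \wedge c_3$ is a sum of $26$ wedge products of three columns, with each column confined to one band.

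Divide the $n$ columns of $\Det_n$ into triples and do this to every triple. We obtain $26^{n/3}$ determinants, in each of which every column is confined to a band. Such a determinant is zero unless each band receives $n/3$ columns. In that case it is block diagonal up to the order of the columns, and its rank is at most $\rk(\Det_{n/3})^3$. Therefore
\[
\rk(\Det_n) \le 26^{n/3} \, \rk(\Det_{n/3})^3 \, ,
\]
and by induction
\[
\rk(\Det_n) \le 26^{(n/3) \log_3 n} = n^{(\log_{27} 26) \, n} < n^{0.989 n} \, .
\]

\subsection{General $k$: splitting along a binary tree}
\label{sec:general}

The saving in Proposition~\ref{prop:bell} grows with $k$, so we would like to use a large base case. If we use a fixed number of bands, we face a tradeoff. With few bands, several of the $k$ columns often land in the same one, and with many bands there are fewer levels of recursion. We do better by halving a band only when it receives two or more columns, as in a binary trie~\cite[\S6.3]{knuth}. Since the left-hand side of~\eqref{eq:exchange} is symmetric in the $y_\ell$, we can describe any such rule by an identity between commutative polynomials.

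\begin{definition}
Attach a variable to each leaf of the complete binary tree of depth $d$. For each node $u$, let $Y_u$ be the sum of the variables at the leaves of its subtree. A \emph{splitting} of degree $k$ and depth $d$ is a polynomial identity
\begin{equation}
\label{eq:splitting}
Y_{\mathrm{root}}^k = \sum_s \gamma_s \, Y_{u(s,1)} \cdots Y_{u(s,k)}
\end{equation}
with integer coefficients $\gamma_s$. It is \emph{proper} if no $u(s,\ell)$ is the root. Its \emph{weight} is the polynomial
\[
f(q) = \sum_s q^{\depth u(s,1) + \cdots + \depth u(s,k)} \, .
\]
\end{definition}

\begin{theorem}
\label{thm:recursion}
Let $k \ge 2$, and let $\F$ be a field in which $k! \ne 0$. Suppose that $\rk(\Det_k) \le r$, and that some proper splitting of degree $k$ and depth $d$ satisfies
\[
r f(q) \le 1
\]
for a real number $0 < q < 1$. Let $D = \max( d, \lceil \log_2 k \rceil)$. Then for all $n \ge 1$,
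\[
\rk(\Det_n) \le \left( 2^{D+4}/q \right)^n \, n^{n \log_2 (1/q)} \, .
\]
\end{theorem}

\begin{proof}
Let $H = \lceil \log_2 n \rceil$, so that $2^H < 2n$. Assign the $n$ rows to distinct leaves of a complete binary tree of height $H$. For a node $v$, let $h(v)$ be its height, and let $y_v$ be the projection onto the rows in its subtree. There are at most $2^{h(v)}$ such rows.

First we describe a single step. Suppose that $h(v) \ge d$, and that $c_1,\ldots,c_k$ are columns fixed by $y_v$. Identify the tree of the splitting with the first $d$ levels below $v$, so that its root is $v$. Sending each variable to the projection for its node gives a linear map from linear forms to operators on $\cV$, and this map takes $Y_u$ to $y_u$ for every $u$. The left-hand side of~\eqref{eq:exchange} is a symmetric multilinear function of $y_1,\ldots,y_k$, so it defines a linear map from homogeneous polynomials of degree $k$ to $\bigwedge^k \cV$. It takes $Y_{\mathrm{root}}^k$ to $k! \, c_1 \wedge \cdots \wedge c_k$. Applying it to~\eqref{eq:splitting} and using Lemma~\ref{lem:exchange} gives
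\begin{equation}
\label{eq:step}
c_1 \wedge \cdots \wedge c_k
= \sum_s \sum_{t=1}^r \frac{\gamma_s}{k!} \; y_{u(s,1)} c(a_{t,1}) \wedge \cdots \wedge y_{u(s,k)} c(a_{t,k}) \, .
\end{equation}

By a \emph{term} we mean a scalar multiple of $\Delta(c_1 \wedge \cdots \wedge c_n)$, together with nodes $v_1,\ldots,v_n$ such that $y_{v_j} c_j = c_j$. We say that $c_j$ \emph{sits at} $v_j$, and we give the term the \emph{potential}
\[
\prod_{j=1}^n q^{-h(v_j)} \ge 1 \, .
\]
If $k$ columns of a term sit at the same node $v$, and $h(v) \ge d$, then~\eqref{eq:step} rewrites it as a sum of terms indexed by the pairs $(s,t)$. In the term $(s,t)$, these $k$ columns are replaced by columns sitting at $u(s,1),\ldots,u(s,k)$, which lie strictly below $v$. The potentials of the new terms add up to $r f(q)$ times the potential of the old one. Thus a step never increases the total potential.

We begin with the single term $\Det_n$, with all columns sitting at the root. Its potential is $q^{-Hn}$. Visit the nodes of height at least $d$ in order of decreasing height. When we visit $v$, we do the following in every current term: bundle the columns sitting at $v$ into groups of $k$, with fewer than $k$ left over, and apply~\eqref{eq:step} to each group. No columns arrive at $v$ after this visit. At the end, since each term has potential at least $1$, the number of terms is at most
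\begin{equation}
\label{eq:count}
q^{-Hn} \le q^{-n} \, n^{n \log_2 (1/q)} \, .
\end{equation}

In each final term, fewer than $k$ columns sit at any node of height at least $d$. There are $2^{H-h}$ nodes of height $h$, and $k \le 2^D$, so
\[
\sum_{j=1}^n h(v_j)
\le Dn + k \sum_{h > D} (h-D) \, 2^{H-h}
\le Dn + 2k \cdot 2^{H-D}
\le (D+4) n \, .
\]
The column $c_j$ has at most $2^{h(v_j)}$ nonzero entries. Hence at most $2^{(D+4)n}$ of the summands in~\eqref{eq:delta} are nonzero, and each of them is separable. Multiplying by~\eqref{eq:count} completes the proof.
\end{proof}

Now we define the trie splitting $T_{d,k}$, of depth $d$ and degree $k$, by induction on $d$. If $d=0$ or $k \le 1$, it is the trivial identity with the single term $Y_{\mathrm{root}}^k$. Otherwise, let $u$ and $u'$ be the children of the root and write
\[
Y_{\mathrm{root}}^k = \sum_{j=0}^k \binom{k}{j} Y_u^j \, Y_{u'}^{k-j} \, .
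\]
Then expand $Y_u^j$ by $T_{d-1,j}$ and $Y_{u'}^{k-j}$ by $T_{d-1,k-j}$, in the respective subtrees. This splitting is proper whenever $d \ge 1$ and $k \ge 2$.

Fix $q$, and write $f_{d,k}$ for the weight of $T_{d,k}$ at $q$. Then $f_{0,k} = f_{d,0} = f_{d,1} = 1$, and
\begin{equation}
\label{eq:f}
f_{d+1,k} = q^k \sum_{j=0}^k f_{d,j} \, f_{d,k-j} \qquad \text{for } k \ge 2 \, .
\end{equation}
In terms of the generating function $F_d(z) = \sum_k f_{d,k} z^k$, this says
\begin{equation}
\label{eq:F}
F_0(z) = \frac{1}{1-z}
\quad \text{and} \quad
F_{d+1}(z) = F_d(qz)^2 - (2q-1) z \, .
\end{equation}

At this point we can see that any saving at all suffices.

\begin{corollary}
\label{cor:any}
In characteristic zero, any decomposition of $\Det_k$ with $r < k!$ terms satisfies the hypothesis of Theorem~\ref{thm:recursion} for some splitting and some $q > 1/2$. It therefore yields an exponent $\log_2(1/q) < 1$.
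\end{corollary}

\begin{proof}
At $q=1/2$, the solution of~\eqref{eq:F} is $F_d(z) = (1-z/2^d)^{-2^d}$, whose coefficient of $z^k$ tends to $1/k!$ as $d \to \infty$. So $r f_{d,k} < 1$ for some $d \ge 1$. Since $f_{d,k}$ is a polynomial in $q$, this remains true for $q$ slightly larger than $1/2$.
\end{proof}

\subsection{$k=1660$: an exponent below $0.82$}
\label{sec:numbers}

We now prove Theorem~\ref{thm:main}, by combining the simplex formula with the trie splitting. We take
\[
k = 1660 \, , \quad d = 24 \, , \quad q = \frac{17}{30} \, , \quad r = B_{1660} \, .
\]
If $\F$ has characteristic $p$ with $0 < p \le 1660$, then Proposition~\ref{prop:bell} gives $\rk(\Det_n) \le p^n \le 2^{11n}$ and we are done. Otherwise $k! \ne 0$ in $\F$. We have $D=24$ and $2^{D+4}/q < 2^{29}$, so by Theorem~\ref{thm:recursion} it is enough to show that
\begin{equation}
\label{eq:goal}
B_{1660} \cdot f_{24,1660} \le 1 \, .
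\end{equation}

First we bound the weight. We have $3q^2 < 1$, and $(j+1) q^j \le 4q^3 < 0.73$ for all $j \ge 3$. By induction on the depth,~\eqref{eq:f} shows that all the weights $f_{i,j}$ are at most $1$, and then that $f_{i,j} < 0.73$ whenever $i \ge 1$ and $j \ge 3$. For $j=2$ the recurrence is $f_{i+1,2} = q^2 (2 f_{i,2}+1)$, whose solution is
\[
f_{i,2} = \frac{289}{322} + \frac{33}{322} \left( \frac{289}{450} \right)^i \, .
\]
In particular $f_{10,2} < 0.9$. So for $0 \le z < 1$,
\[
F_{10}(z) \le 1 + z + 0.9 z^2 + \frac{0.73 z^3}{1-z} \, .
\]
Evaluate this at $z = q^4$, and then apply~\eqref{eq:F} five times, with $2q-1 = 2/15$, rounding up after each step. We obtain the following upper bounds.
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
$F_{10}(q^4)$ & $F_{11}(q^3)$ & $F_{12}(q^2)$ & $F_{13}(q)$ & $F_{14}(1)$ & $F_{15}(q^{-1})$ \\ \hline
$1.1136$ & $1.2159$ & $1.4356$ & $1.9854$ & $3.8085$ & $14.27$
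\end{tabular}
\end{center}
Nine more steps, in which we use only $F_{i+1}(z) \le F_i(qz)^2$, give $F_{24}(q^{-10}) \le 14.27^{512}$. The coefficients of $F_{24}$ are nonnegative, so $f_{24,1660} \le q^{16600} F_{24}(q^{-10})$, and
\begin{equation}
\label{eq:weight-bound}
\ln f_{24,1660} \le 512 \ln 14.27 - 16600 \ln \frac{30}{17} < 1361 - 9428.5 = -8067.5 \, .
\end{equation}

Next we bound the Bell number. Since $\sum_j B_j x^j / j! = \exp(e^x-1)$, for every $x>0$ we have
\[
\ln B_k \le \ln k! + (e^x - 1) - k \ln x \, .
\]
Stirling's bound $\ln k! \le k \ln k - k + \frac{1}{2} \ln (2 \pi k) + \frac{1}{12k}$ gives $\ln 1660! < 10652.82$. Taking $x = 5.68$,
\begin{equation}
\label{eq:bell-bound}
\ln B_{1660} < 10652.82 + 291.96 - 2883.33 < 8061.5 \, .
\end{equation}
Adding~\eqref{eq:weight-bound} and~\eqref{eq:bell-bound} shows that the left-hand side of~\eqref{eq:goal} is less than $e^{-6}$. This proves Theorem~\ref{thm:main}. \qed

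\section{An exponent for the determinant}
\label{sec:exponent}

From now on we work over $\C$. For matrix multiplication, Bini~\cite{bini} showed by interpolation that a border rank decomposition is as good a base case as an exact one. The same is true here, provided that we interpolate once at each node of the tree.

\begin{lemma}
\label{lem:border}
Suppose that the hypotheses of Theorem~\ref{thm:recursion} hold over $\C$ with $\brk(\Det_k) \le r$ in place of $\rk(\Det_k) \le r$. Then $\rk(\Det_n) \le C^n n^{n \log_2(1/q)}$ for all $n$, where $C$ does not depend on $n$.
\end{lemma}

\begin{proof}
By the standard algebraic description of border rank (see~\cite[Ch.~20]{BCS}), there are vectors $a_{t,\ell}(\epsilon)$, whose entries are Laurent polynomials in $\epsilon$, such that
\[
\sum_{t=1}^r a_{t,1}(\epsilon) \otimes \cdots \otimes a_{t,k}(\epsilon)
\]
is a polynomial in $\epsilon$ with constant term $\Det_k$. Let $m$ be its degree. The right-hand side of~\eqref{eq:step} depends linearly on this sum. So if we form it with the vectors $a_{t,\ell}(\epsilon)$, we get a polynomial of degree at most $m$ with constant term $c_1 \wedge \cdots \wedge c_k$.

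We modify the visit to a node $v$ as follows. A term with more than $2^{h(v)}$ columns sitting at $v$ is zero, since those columns are supported on at most $2^{h(v)}$ rows, and we discard it. Any other term has $g \le 2^{h(v)}$ groups at $v$. Replace all of them at once, using the same parameter $\epsilon$. The result is a polynomial in $\epsilon$ of degree at most $mg$, whose constant term is the term we started with. That term is therefore a linear combination of the values of this polynomial at $mg+1$ nonzero points. Each value is a sum of terms whose total potential is at most the old potential.

Thus the visit to $v$ multiplies the total potential by at most $(m+1) 2^{h(v)}$. The tree has fewer than $4n$ nodes, and the sum of their heights is less than $4n$. So the bound~\eqref{eq:count} grows by a factor of at most $(2m+2)^{4n}$, and the rest of the proof is unchanged.
\end{proof}

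\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Fix $k \ge 2$, and set
\[
r = \brk(\Det_k) \, , \quad
t_k = \frac{\log (8^k r)}{k \log k} \, , \quad
q = 2^{-t_k} \, , \quad
d = \lceil \log_2 k \rceil \, .
\]
As our splitting we take the multinomial expansion of $Y_{\mathrm{root}}^k$ in the $2^d < 2k$ leaf variables. It is proper, and it has $\binom{k+2^d-1}{k} \le 8^k$ terms, each of weight $q^{dk} \le k^{-t_k k}$. Hence $r f(q) \le 8^k r \, k^{-t_k k} = 1$, and Lemma~\ref{lem:border} applies. Since $k$ was arbitrary,
\[
\limsup_{n \to \infty} \frac{\log \rk(\Det_n)}{n \log n}
\le \inf_{k \ge 2} t_k
\le \liminf_{k \to \infty} t_k
= \liminf_{k \to \infty} \frac{\log \brk(\Det_k)}{k \log k} \, .
\]
Because $\brk \le \rk$, both limits exist and equality holds throughout.
\end{proof}

Factors of $2^{O(n)}$ do not affect $\tau$, so standard reductions carry it over to several other problems.

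\begin{corollary}
\label{cor:others}
Over $\C$, with $\tau < 0.82$ as in Theorem~\ref{thm:exponent}, the following hold.
\begin{enumerate}
\item The Waring rank and the Chow rank of the $n \times n$ determinant, and their border versions, are all $n^{(\tau+o(1))n}$.
\item The same is true of the Pfaffian of a $2n \times 2n$ skew-symmetric matrix.
\item The Hamiltonian cycle polynomial $\sum_{\pi} \prod_i x_{i,\pi(i)}$, where $\pi$ ranges over the $n$-cycles, has Waring and Chow rank at most $n^{(\tau+o(1))n}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $\mathrm{W}$ and $\mathrm{Ch}$ for the Waring and Chow ranks. A product of $n$ linear forms is a sum of $2^{n-1}$ powers~\cite{fischer}, so $\mathrm{Ch} \le \mathrm{W} \le 2^{n-1} \mathrm{Ch}$ for any form of degree $n$. If a linear form $\lambda$ is written as $\lambda_1 + \cdots + \lambda_n$, with $\lambda_i$ involving only the $i$th row, then the part of $\lambda^n$ that is linear in each row is $n! \, \lambda_1 \cdots \lambda_n$. For the determinant we therefore have
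\[
\rk \le \mathrm{W} \le 2^{n-1} \mathrm{Ch} \le 2^{n-1} \rk \, .
\]
By continuity the same inequalities hold for the border versions. This proves the first claim.

For a set $S \subset \{1,\ldots,2n\}$ of size $n$, keep only the entries of a skew-symmetric matrix $X$ that join $S$ to its complement $\overline{S}$. This turns $\Pf X$ into $\pm \det X_{S,\overline{S}}$, which gives the lower bound in the second claim. Each perfect matching survives for exactly $2^n$ choices of $S$. So $2^n \Pf X$ is a signed sum of $\binom{2n}{n}$ such determinants, which gives the upper bound.

For the third claim we use the classical expression~\cite{GJ} of the Hamiltonian cycle polynomial as
\[
\sum_{S \subseteq \{2,\ldots,n\}} (-1)^{|S|} \det X_{S,S} \, \per X_{\overline{S},\overline{S}} \, .
\]
To check it, note that a permutation with $b$ cycles has coefficient $(1-1)^{b-1}$. There are $2^{n-1}$ summands. Each permanent has rank at most $2^{n-1}$~\cite{glynn}, and each determinant has rank at most $\rk(\Det_n)$.
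\end{proof}

There is also a reading in terms of orbit sums. Let $\Phi$ be any multilinear function of $n$ vectors, available only as a black box. Applying the map $u_1 \otimes \cdots \otimes u_n \mapsto \Phi(x(u_1),\ldots,x(u_n))$, where $x(u) = \sum_j u_j x_j$, to a decomposition of $\Det_n$ shows that the signed orbit sum
\[
\sum_{\pi \in S_n} \sgn(\pi) \, \Phi(x_{\pi(1)},\ldots,x_{\pi(n)})
\]
can be computed exactly from $n^{0.82n}$ evaluations of $\Phi$, for all sufficiently large $n$.

We see no reason to think that $0.82$ is the true value of $\tau$. Theorem~\ref{thm:recursion} leaves two separate things to improve, the splitting and the base case, and symmetric configurations other than the simplex may well give better base cases. The main open question is whether $\tau = 0$. By Theorem~\ref{thm:exponent}, $\brk(\Det_n) \ge 8^{-n} n^{\tau n}$ for every $n \ge 2$. So either the determinant has formulas with $n^{o(n)}$ terms, or its border rank is superexponential at every large size.

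\begin{thebibliography}{99}

\bibitem{bini}
D.~Bini.
Relations between exact and approximate bilinear algorithms. Applications.
\emph{Calcolo} 17:87--97, 1980.

\bibitem{BCS}
P.~B\"urgisser, M.~Clausen, and M.~A.~Shokrollahi.
\emph{Algebraic Complexity Theory}.
Springer, 1997.

\bibitem{derksen}
H.~Derksen.
On the nuclear norm and the singular value decomposition of tensors.
\emph{Found. Comput. Math.} 16:779--811, 2016.

\bibitem{fischer}
I.~Fischer.
Sums of like powers of multivariate linear forms.
\emph{Math. Mag.} 67:59--61, 1994.

\bibitem{glynn}
D.~G.~Glynn.
The permanent of a square matrix.
\emph{European J. Combin.} 31:1887--1891, 2010.

\bibitem{GJ}
I.~P.~Goulden and D.~M.~Jackson.
The enumeration of directed closed Euler trails and directed Hamiltonian circuits by Lagrangian methods.
\emph{European J. Combin.} 2:131--135, 1981.

\bibitem{GM16}
J.~A.~Grochow and C.~Moore.
Matrix multiplication algorithms from group orbits.
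arXiv:1612.01527, 2016.

\bibitem{GM17}
J.~A.~Grochow and C.~Moore.
Designing Strassen's algorithm.
arXiv:1708.09398, 2017.

\bibitem{GKKS}
A.~Gupta, P.~Kamath, N.~Kayal, and R.~Saptharishi.
Arithmetic circuits: a chasm at depth 3.
\emph{SIAM J. Comput.} 45:1064--1079, 2016.

\bibitem{HJK}
J.~I.~Han, J.-H.~Ju, and Y.~Kim.
Recursive Koszul flattenings of determinant and permanent tensors.
Preprint, 2025.

\bibitem{HGJ}
R.~Houston, A.~P.~Goucher, and N.~Johnston.
A new formula for the determinant and bounds on its tensor and Waring ranks.
\emph{Combin. Probab. Comput.} 33, 2024.

\bibitem{JT}
G.~Johns and Z.~Teitler.
An improved upper bound for the Waring rank of the determinant.
\emph{J. Commut. Algebra} 14, 2022.

\bibitem{JK}
J.-H.~Ju and Y.~Kim.
A new formula of the determinant tensor with symmetries.
Preprint, 2023.

\bibitem{knuth}
D.~E.~Knuth.
\emph{The Art of Computer Programming, Vol.~3: Sorting and Searching}.
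Addison-Wesley, second edition, 1998.

\bibitem{li}
B.~Li.
Semidirect sums of tensors and the matrix multiplication exponent.
arXiv:2611.04175, 2026.

\bibitem{NW}
N.~Nisan and A.~Wigderson.
Lower bounds on arithmetic circuits via partial derivatives.
\emph{Comput. Complexity} 6:217--234, 1997.

\bibitem{openai}
OpenAI.
An upper bound of $9/4$ for the matrix multiplication exponent.
Preprint, \url{https://github.com/openai/math}, 2026.

\bibitem{strassen}
V.~Strassen.
Gaussian elimination is not optimal.
\emph{Numer. Math.} 13:354--356, 1969.

\end{thebibliography}

\end{document}
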